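# Exact Subspace Identification by Nonlinear Multi-view CCA at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which latent subspaces nonlinear canonical correlation analysis (CCA) identifies from $N\ge3$ views when the representation has finite width $d$. Each view is an unknown invertible function of a noisy linear mixture of shared Gaussian latents. Han, Matthes and Shen (2026b) proved that generalized CCA recovers the jointly correlated subspace at infinite width, and asserted a finite-width counterpart.

We prove that, for arbitrary mixing matrices and without spectral separation, every maximizer recovers all correlated directions with error $\exp(-\Omega(d^{1/r}))$, where $r$ is the largest pairwise rank. Above an explicit width, recovery is exact on a core subspace. This core is the whole jointly correlated subspace when the mixing matrices have full column rank or common right singular vectors. On an open set of other models, the error on the jointly correlated subspace is $\exp(-\Theta(d^{1/r}))$. Thus the asserted counterpart is false and our exponent is optimal. Squaring the canonical correlations in the objective removes this obstruction and gives exact finite-width recovery for all mixing matrices. Finally, we show that the sharp constant in the dominance condition, which is $1$ for two views, is $2$ for arbitrarily many views.

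## 1 Introduction

Generalized CCA trains one encoder per view so that the whitened representations are as correlated as possible (Kettenring, 1971). When the views are nonlinear functions of latent sources, a basic question is whether the shared sources can be read off linearly from the learned features.

Han et al. (2026b, Theorem 5.2) answer this question for infinitely many features. At infinite width, one representation can be optimal for all pairs of views simultaneously, so the problem reduces to two-view CCA. A remark after their theorem states that a finite-dimensional version follows as in the two-view case. At finite width, however, different pairs compete for the same coordinates. The optimum is then no longer given by a singular value decomposition, and its features can mix linear and nonlinear functions of the sources.

We analyze this competition directly. Our contributions are the following.

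- We extend the infinite-width theorem to a quantitative bound at every width, for all mixing matrices and for approximate maximizers (Theorem 5.1).
- We prove exact identification above an explicit finite width, with no dominance assumption. The original objective recovers a core subspace, and the squared objective recovers every correlated direction (Theorem 5.2).
- We find the sharp dominance constant for exact identification at every width that can hold the target (Theorem 5.3).
- We prove a lower bound with the same exponent, which disproves the asserted finite-width counterpart for every $N\ge3$ (Theorem 5.4).

## 2 Related Work

**Identifiability from Multiple Views.** A single nonlinear mixture does not determine its sources (Hyvärinen and Pajunen, 1999). With several views, content that is shared exactly can be identified up to an invertible map (Lyu et al., 2022; Yao et al., 2024). In noiseless linear models, generalized CCA computes an intersection of subspaces (Sørensen et al., 2021). Our views are both noisy and nonlinear, and we seek recovery up to an orthogonal map.

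**Gaussian Latents and Two Views.** Hermite expansions diagonalize the dependence of a Gaussian pair (Lancaster, 1958). They yield affine identifiability of two-view CCA when every linear correlation exceeds every nonlinear one (Han et al., 2026a), and linear identifiability of LeJEPA (Klindt et al., 2026). Wang and Gao (2026) avoid this dominance condition by requiring jointly Gaussian, information-preserving embeddings. Sprekeler et al. (2014) remove harmonics of extracted sources one source at a time, and Corollary 1 below adapts their idea. All these analyses concern a single operator, whereas we must treat $\binom N2$ operators with no common singular basis.

**Identifiability of Nonlinear Multi-view CCA.** Feizi et al. (2016) and Guo and Zhang (2019) study when linear transformations are optimal for several Gaussian variables, with one feature per scalar variable. The closest work is Han et al. (2026b), whose model, objective and pairwise expansion we adopt. They prove finite-width recovery for two views and infinite-width recovery for $N\ge3$. The squared objective we use is a subspace version of Kettenring's (1971) SSQCOR criterion.

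## 3 Problem Formulation

**Multi-view Generative Process.** For $i\in[N]$, the observed view is
$$
\mathbf x_i=\mathbf g_i(\mathbf s_i),\qquad \mathbf s_i=A_i\mathbf c+\boldsymbol\epsilon_i ,
$$
where $A_i\in\mathbb R^{d_i\times d_c}$ and $\mathbf g_i$ is an unknown Borel injection into a Euclidean space.

**Assumption 1 (Latent Prior).** The vectors $\mathbf c,\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_N$ are independent and standard Gaussian, and $A_iA_j^\top\ne0$ for at least one pair $i\neq j$.

This assumption holds throughout.

**Latent Structure.** Put $W_i=(I+A_iA_i^\top)^{-1/2}$ and $\mathbf z_i=W_i\mathbf s_i$. Each $\mathbf z_i$ is standard Gaussian, and for $i\ne j$,
$$
R_{ij}:=\operatorname{Cov}(\mathbf z_i,\mathbf z_j)=W_iA_iA_j^\top W_j .
$$
Let $r_{ij}$ be the rank of $R_{ij}$, and let $1>t_{ij,1}\ge\dots\ge t_{ij,r_{ij}}>0$ be its nonzero singular values. Write $r=\max_{i\ne j}r_{ij}$ and $t=\max_{i\ne j}\|R_{ij}\|$.

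**Learning Objective.** Each view has a square-integrable encoder $\mathbf f_i$ with values in $\mathbb R^d$ and nonsingular covariance. We ask which linear functions of $\mathbf z_i$ are affine functions of $\mathbf f_i(\mathbf x_i)$ at a population optimum.

## 4 Preliminaries

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A superscript $*$ denotes an adjoint, and inner products of operators are Frobenius inner products. The constants $c,C>0$ depend only on the mixing matrices and may change between occurrences.

### 4.1 Nonlinear Multi-view CCA

Let $\tilde{\mathbf h}_i$ be the centered and whitened version of $\mathbf f_i(\mathbf x_i)$. We consider
$$
J_*=\sum_{i<j}\big\|\operatorname{Cov}(\tilde{\mathbf h}_i,\tilde{\mathbf h}_j)\big\|_*,
\qquad
J_F=\sum_{i<j}\big\|\operatorname{Cov}(\tilde{\mathbf h}_i,\tilde{\mathbf h}_j)\big\|_F^2 .
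$$
The first is the objective of Han et al. (2026b) and sums all pairwise canonical correlations. The second sums their squares.

### 4.2 Whitening and Feature Subspaces

Let $\mathcal H_i$ be the Hilbert space of centered square-integrable functions of $\mathbf z_i$. Since $\mathbf g_i$ has a Borel inverse on its image, these are exactly the centered square-integrable functions of $\mathbf x_i$. We regard $\mathbb R^{d_i}$ as a subspace of $\mathcal H_i$ through the isometry $u\mapsto u^\top\mathbf z_i$.

The coordinates of $\tilde{\mathbf h}_i$ are an orthonormal basis of a $d$-dimensional subspace $\mathcal V_i\subset\mathcal H_i$, and every such subspace arises in this way. Let $P_i$ be the orthogonal projection onto $\mathcal V_i$, and put $Q_i=I-P_i$. Define $T_{ij}:\mathcal H_j\to\mathcal H_i$ by $T_{ij}f=\mathbb E[f\mid\mathbf z_i]$. Then $T_{ij}^*=T_{ji}$, and
$$
J_*=\sum_{i<j}\|P_iT_{ij}P_j\|_*,\qquad J_F=\sum_{i<j}\|P_iT_{ij}P_j\|_F^2 .
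$$
Both maxima are attained (Lemma 2). By continuity, a maximizer over an $L^2$-dense encoder class is also a maximizer in our sense.

**Recovery error.** For a subspace $\mathcal U\subset\mathbb R^{d_i}$, put
$$
e_i(\mathcal U)=\max\{\|Q_iu\|:u\in\mathcal U,\ \|u\|\le1\}.
$$
This is the worst root-mean-square error of the best linear readout. If the columns of $U$ are an orthonormal basis of $\mathcal U$, then $e_i(\mathcal U)=0$ holds exactly when
$$
L_i\tilde{\mathbf h}_i=U^\top W_i\mathbf s_i\quad\text{a.s.}
$$
for some matrix $L_i$ with orthonormal rows. Thus the inclusion $\mathcal U\subset\mathcal V_i$ is the notion of identification in Theorem 5.2 of Han et al. (2026b).

## 5 Theory

### 5.1 Orthogonal Polynomial Expansion of the Cross-view Operators

Let $\psi_n=He_n/\sqrt{n!}$ be the normalized Hermite polynomials. The following is Mehler's formula in operator form; see Han et al. (2026b, Lemmas 1 and 2).

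**Lemma 1 (Mehler–Hermite Expansion).** *Let $u_k,v_k$ be left and right singular vectors of $R_{ij}$. For $\mathbf n\in\mathbb N_0^{r_{ij}}$, put*
$$
\Psi^{i|j}_{\mathbf n}=\prod_k\psi_{n_k}(u_k^\top\mathbf z_i),\qquad
\Psi^{j|i}_{\mathbf n}=\prod_k\psi_{n_k}(v_k^\top\mathbf z_j),\qquad
t_{ij}^{\mathbf n}=\prod_kt_{ij,k}^{n_k}.
$$
*Then $T_{ij}=\sum_{\mathbf n\ne0}t_{ij}^{\mathbf n}\,\Psi^{i|j}_{\mathbf n}\langle\Psi^{j|i}_{\mathbf n},\cdot\rangle$ is a singular value decomposition.*

In particular, $T_{ij}$ is compact, preserves Hermite degree, has norm at most $t^\ell$ in degree $\ell$, and acts as $R_{ij}$ on linear functions.

Our width thresholds count the modes whose correlation exceeds a level $\sigma>0$:
$$
m(\sigma)=\max_i\ \dim\operatorname{span}\{\Psi^{i|j}_{\mathbf n}: j\ne i,\ \mathbf n\ne0,\ t_{ij}^{\mathbf n}>\sigma\}.
$$
A mode with correlation above $t^k$ has degree less than $k$. Hence, for integers $k\ge0$,
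$$
m(t^k)\le(N-1)\binom{r+k-1}{r}\le(N-1)k^r. \tag{1}
$$

### 5.2 Subspace Identifiability at Finite Width

**Definition 1 (Correlated Subspaces).** The *pairwise*, *jointly* and *totally* correlated subspaces of view $i$ are
$$
\mathcal U_{i|j}=\operatorname{col}R_{ij},\qquad
\mathcal U_i^{\rm mv}=\bigcap_{j\ne i}\mathcal U_{i|j},\qquad
\mathcal U_i^+=\sum_{j\ne i}\mathcal U_{i|j}.
$$
The *core* $(\mathcal U_i^\circ)_{i\in[N]}$ is the largest family of subspaces with $R_{ij}\mathcal U_j^\circ=\mathcal U_i^\circ$ for all $i\ne j$. The model is *balanced* if $\mathcal U_i^{\rm mv}=\mathcal U_i^+$ for all $i$.

The first two subspaces are those of Han et al. (2026b). The core exists because families with its defining property are closed under sums. Its members have a common dimension, each $R_{ij}:\mathcal U_j^\circ\to\mathcal U_i^\circ$ is a bijection, and
$$
\mathcal U_i^\circ\subset\mathcal U_i^{\rm mv}\subset\mathcal U_i^+ .
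$$
When the core is nonzero, let $\mu_{ij}$ be the least singular value of this bijection, and put $\mu=\min_{i\ne j}\mu_{ij}$.

**Remark 1 (When the core is the jointly correlated subspace).** We have $\mathcal U_i^\circ=\mathcal U_i^{\rm mv}$ in two main cases.

- *The model is balanced.* Then $R_{ij}\mathcal U_j^+=\mathcal U_{i|j}=\mathcal U_i^+$. This covers all mixing matrices of full column rank.
- *The matrices $A_i^\top A_i$ have a common orthonormal eigenbasis $(p_k)$.* Then $\mathcal U_i^{\rm mv}$ is spanned by the $A_ip_k$ for which $A_jp_k\ne0$ for all $j$, and $R_{ij}$ maps each such $A_jp_k$ to a positive multiple of $A_ip_k$. This case allows factors shared by arbitrary subsets of views.

We begin with a bound that needs no structure on the mixing matrices.

**Theorem 5.1 (Finite-Width Multi-view Subspace Recovery).** *Let $d\ge m(\sigma)$, and suppose $J_*$ is within $\eta\ge0$ of its maximum at width $d$. For every pair with $r_{ij}>0$,*
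$$
e_i(\mathcal U_{i|j})^2\le\frac{8\big((N-1)\sigma+\eta\big)}{t_{ij,r_{ij}}}.
$$
*Consequently, every maximizer of $J_*$, at every width $d$, satisfies*
$$
e_i(\mathcal U_i^{\rm mv})\le e_i(\mathcal U_i^+)\le C\exp(-c\,d^{1/r})\qquad\text{for all }i .
$$

Our main result states when the error is exactly zero. Let $\nu^2$ be the smallest nonzero eigenvalue among the matrices $\frac1{N-1}\sum_{j\ne i}R_{ij}R_{ij}^\top$, $i\in[N]$.

**Theorem 5.2 (Exact Finite-Width Multi-view Subspace Identifiability).**

1. *If the core is nonzero and $d\ge m\big(\frac{\mu}{32(N-1)}\big)$, then every maximizer of $J_*$ satisfies $\mathcal U_i^\circ\subset\mathcal V_i$ for all $i$.*
2. *For arbitrary mixing matrices, if $d\ge m\big(\frac{\nu}{4\sqrt{N-1}}\big)$, then every maximizer of $J_F$ satisfies $\mathcal U_i^{\rm mv}\subset\mathcal U_i^+\subset\mathcal V_i$ for all $i$.*

**Remark 2 (Size of the threshold).** By (1), for fixed $N,r,t$ the required width is polylogarithmic in $1/\mu$ or $1/\nu$. A threshold of this form is necessary. If all $A_i$ are equal, then $\mu=\nu$ and all $T_{ij}$ are the same positive operator. By Ky Fan's principle, optimal $\mathcal V_i$ are spanned by $d$ leading eigenvectors. For $d\le m(\mu)$ they are therefore orthogonal to the weakest correlated linear mode.

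The recovered subspaces can be located inside the representation using only the joint law of the learned features.

**Corollary 1 (Intersection Filter without Dominance).** *Suppose $\mathcal U_i^+\subset\mathcal V_i$ for all $i$, and fix $i\ne j$. Given $f_1,\dots,f_k$, let $f_{k+1}$ maximize $\|\operatorname{Cov}(\tilde{\mathbf h}_j,f)\|$ over*
$$
f\in\mathcal V_i,\qquad\|f\|\le1,\qquad\mathbb E[f\mid f_1,\dots,f_k]=0 .
$$
*Start at $k=0$ and stop when the maximum is zero. The selected functions form an orthonormal basis of $\mathcal U_{i|j}$. Intersecting their spans over $j$ gives $\mathcal U_i^{\rm mv}$.*

For two views, the dominance condition $t_{ij,r_{ij}}>t_{ij,1}^2$ gives exact recovery at every $d\ge r_{ij}$ (Han et al., 2026b, Corollary 1). With many views the constant changes. Put
$$
\beta_{ij}=\max\Big\{t_{ij,1}^2,\ \big\|R_{ij}|_{(\mathcal U_j^\circ)^\perp}\big\|\Big\},
$$
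which is the largest correlation available outside the core.

**Theorem 5.3 (Sharp Multi-view Dominance).**

1. *Suppose the core is nonzero and $\mu_{ij}>2\beta_{ij}$ for all $i\ne j$. At every width $d\ge\dim\mathcal U_1^\circ$, every maximizer of $J_*$ satisfies $\mathcal U_i^\circ\subset\mathcal V_i$ for all $i$. For balanced models the condition reads $t_{ij,r}>2t_{ij,1}^2$.*
2. *For every $\kappa\in(0,2)$ there are $N$, a balanced $N$-view model with $t_{ij,r}>\kappa t_{ij,1}^2$ for all pairs, and a width $d>r$ at which no maximizer of $J_*$ satisfies $\mathcal U_i^{\rm mv}\subset\mathcal V_i$ for all $i$.*

### 5.3 Limits of Exact Identification

The core cannot be replaced by $\mathcal U_i^{\rm mv}$ in Theorem 5.2(1), whatever threshold is used. Put $\Lambda_i=\sum_{j\ne i}(R_{ij}R_{ij}^\top)^{1/2}$.

**Theorem 5.4 (Lower Bounds).** *In parts 1 and 2, suppose some pair satisfies $\mathcal U_{j|i}=\mathcal U_j^+\ne\{0\}$ and $\mathcal U_{i|j}\ne\mathcal U_i^+$, and put $q=r_{ij}$.*

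1. *At every width, every maximizer of $J_*$ has $e_i(\mathcal U_i^+)\ge\exp(-Cd^{1/q})$.*
2. *If also $\mathcal U_k^{\rm mv}+\Lambda_k\mathcal U_k^{\rm mv}=\mathcal U_k^+$ for all $k$, then at every sufficiently large width, every maximizer of $J_*$ has $\max_ke_k(\mathcal U_k^{\rm mv})\ge\exp(-Cd^{1/q})$.*
3. *For every $N\ge3$, $r\ge2N-3$ and $\kappa>0$, there is a nonempty open set of mixing matrices with $r_{ij}=r$ and $t_{ij,r}>\kappa t_{ij,1}^2$ for all pairs, on which all maximizers of $J_*$ satisfy*
$$
\max_ke_k(\mathcal U_k^{\rm mv})=\exp\big(-\Theta(d^{1/r})\big)\qquad(d\to\infty).
$$

Part 3 shows that the exponent in Theorem 5.1 is optimal. It also disproves the finite-dimensional statement in the remark following Theorem 5.2 of Han et al. (2026b), even if their dominance condition is strengthened by an arbitrary constant factor.

**Remark 3 (Source of the obstruction).** The nuclear norm is not differentiable at a singular matrix. Tilting a linear feature by an angle $\alpha$ toward an unused nonlinear mode can gain order $|\alpha|$ in a rank-deficient pair, at a cost of order $\alpha^2$ in the other pairs. The smooth objective $J_F$ has no such gain.

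**Corollary 2 (Generic Dichotomy).** *Let $N\ge3$ and $n_i=\min(d_i,d_c)$. For Lebesgue-almost all mixing matrices the following holds. If the $n_i$ are all equal, every maximizer of $J_*$ at sufficiently large width contains all the $\mathcal U_i^+$. Otherwise, no maximizer of $J_*$ at any finite width does.*

The supplementary material contains the proofs.

## 6 Discussion and Conclusion

Infinite width is not needed for subspace identification by nonlinear multi-view CCA. The nuclear-norm objective recovers the core exactly at an explicit width, and recovers all other correlated directions at a stretched-exponential rate with optimal exponent. The squared objective recovers every correlated direction exactly at finite width.

These results concern Gaussian latents and population objectives, and do not address training dynamics or sampling error. Two questions remain open. The first is the best dominance constant for a fixed number of views, since Theorem 5.3(2) lets $N$ grow. The second is a full classification of the unbalanced models in which $J_*$ recovers $\mathcal U_i^{\rm mv}$ exactly.

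---

# Supplementary Material

## A Overview of the Supplementary Material

Section B derives optimality conditions by adding and deleting features. It then combines them with the fact that the operators $T_{ij}$ intertwine the projections onto the target subspaces. The resulting identities play the role of the Sylvester equation in the argument of Davis and Kahan (1970). Sections C–H prove the results in the order stated.

We use the following standard facts (Bhatia, 1997).

- $\|M\|_*=\max_{\|O\|\le1}\langle O,M\rangle$. For square $M$, an orthogonal $O$ attains the maximum.
- The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks (*pinching*).
- Deleting a row lowers the nuclear norm by an amount between zero and the Euclidean norm of that row.
- $2\|XY\|_*\le\|X\|_F^2+\|Y\|_F^2$.
- $\langle X,Y\rangle\le\sum_k\sigma_k(X)\sigma_k(Y)$, with singular values in decreasing order (von Neumann's inequality).

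We write $J_{ij}(\mathcal V_i,\mathcal V_j)=\|P_iT_{ij}P_j\|_*$, also when the two subspaces have different dimensions.

## B Auxiliary Tools

### B.1 Existence and Realizability

**Lemma 2.** *(a) Both objectives attain their maxima at every width. (b) Any matrices $R_{ij}=R_{ji}^\top$ with $\|R_{ij}\|\le1/(2N)$ arise from some mixing matrices.*

*Proof.* (a) Replace $P_iT_{ij}P_j$ by $H_i^*T_{ij}H_j$ and maximize over contractions $H_i:\mathbb R^d\to\mathcal H_i$. The feasible set is weakly sequentially compact. The objective is weakly sequentially continuous because the $T_{ij}$ are compact, so a maximizer exists. Factor each $H_i$ as an isometry times a $d\times d$ contraction. Dropping the contractions does not decrease either objective.

(b) The block matrix with diagonal blocks $I$ and off-diagonal blocks $2R_{ij}$ is positive definite. Write it as $AA^\top$, and let $A_i$ be the row blocks of $A$. Then $W_i=I/\sqrt2$ and $W_iA_iA_j^\top W_j=R_{ij}$. ∎

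### B.2 Optimality Conditions

Fix subspaces $(\mathcal V_i)$. For each pair, a singular value decomposition gives isometries $H_{ij}:\mathbb R^d\to\mathcal H_i$ and $H_{ji}:\mathbb R^d\to\mathcal H_j$, with ranges $\mathcal V_i$ and $\mathcal V_j$, such that
$$
B_{ij}:=H_{ij}^*T_{ij}H_{ji}=B_{ji}\succeq0 .
$$
Put $E_{ij}=Q_iT_{ij}H_{ji}$ and $G_{ij}=Q_iT_{ij}Q_j$. Then
$$
T_{ij}H_{ji}=H_{ij}B_{ij}+E_{ij},\qquad
H_{ij}^*T_{ij}=B_{ij}H_{ji}^*+E_{ji}^*,\qquad
Q_iT_{ij}=E_{ij}H_{ji}^*+G_{ij}. \tag{2}
$$
Sums over $j$ below exclude $j=i$.

**Lemma 3.** *Let $d\ge m(\sigma)$.*

*(a) Suppose $J_*$ is within $\eta$ of its maximum. Put $\gamma=(N-1)\sigma+\eta$ and $\tilde B_{ij}=B_{ij}+\frac\gamma2I$. Then*
$$
E_{ij}^*E_{ij}\preceq2\gamma\tilde B_{ij},\qquad\|G_{ij}\|\le2\gamma .
$$
*If $\eta=0$, then also $\sum_jE_{ij}H_{ij}^*=0$.*

*(b) At a maximizer of $J_F$, with $\rho=\sigma\sqrt{N-1}$,*
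$$
\|E_{ij}\|\le\rho,\qquad\|G_{ij}\|\le\sqrt2\rho,\qquad\sum_jE_{ij}B_{ij}H_{ij}^*=0 .
$$

*Proof.* **Step 1: The gain from one extra feature.** Every $(d+1)$-dimensional subspace of $\mathcal H_i$ contains a unit vector $f$ orthogonal to all modes $\Psi_{\mathbf n}^{i|j}$ with $t_{ij}^{\mathbf n}>\sigma$. Thus $\|T_{ji}f\|\le\sigma$ for all $j$. Deleting $f$ lowers $J_*$ by at most $(N-1)\sigma$ and $J_F$ by at most $\rho^2$.

It follows that enlarging one $\mathcal V_i$ by one dimension raises the objective by at most $\gamma$ in case (a), and by at most $\rho^2$ in case (b). Enlarging two views raises it by at most twice as much. No pairwise term decreases under enlargement, so these bounds hold for each term separately.

**Step 2: Residual bounds.** Let $g\perp\mathcal V_i$ and $g'\perp\mathcal V_j$ be unit vectors. Adding $g$ appends the row $(E_{ij}^*g)^\top$ to $B_{ij}$. Adding both also creates the diagonal entry $\langle g,G_{ij}g'\rangle$. This proves the norm bounds in (b) and, by pinching, the bound on $G_{ij}$ in (a).

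For a unit vector $w\in\mathbb R^d$, put $b=w^\top B_{ij}w$. Pair the matrix with one appended row with the isometry
$$
\begin{pmatrix}I-(1-\cos\alpha)ww^\top\\ \sin\alpha\,w^\top\end{pmatrix}.
$$
This gives $b\cos\alpha+\langle g,E_{ij}w\rangle\sin\alpha-b\le\gamma$. Maximizing over $\alpha$ and $g$ yields $\|E_{ij}w\|^2\le2\gamma b+\gamma^2$.

**Step 3: Stationarity.** For every orthogonal operator $O$ on $\mathcal H_i$,
$$
\sum_jJ_{ij}(O\mathcal V_i,\mathcal V_j)\ge\sum_j\langle OH_{ij},T_{ij}H_{ji}\rangle ,
$$
with equality at $O=I$. At a maximizer of $J_*$, the right side is therefore maximal at $O=I$. Its derivative along the rotation of a unit vector $f\in\mathcal V_i$ toward $g$ is $\langle g,\sum_jE_{ij}H_{ij}^*f\rangle$, which must vanish. In case (b), the derivative of $J_F$ along the same rotation is $2\langle g,\sum_jE_{ij}B_{ij}H_{ij}^*f\rangle$. ∎

**Lemma 4.** *In the setting of Lemma 3(a), let $u=T_{ij}v$ with $\|u\|=1$ and $\|v\|\le1/\lambda$. If $\varepsilon:=\sqrt{2\gamma/\lambda}\le\frac12$, then*
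$$
\|Q_iu\|\le2\varepsilon,\qquad\|\tilde B_{ij}^{-1/2}H_{ij}^*u\|\le\frac{1+2\varepsilon}{\sqrt\lambda}.
$$

*Proof.* Put $w=H_{ji}^*v$ and $y=\sqrt\lambda\,\|\tilde B_{ij}^{1/2}w\|$. By (2),
$$
H_{ij}^*u=B_{ij}w+E_{ji}^*v,\qquad Q_iu=E_{ij}w+G_{ij}v .
$$
The first identity and Lemma 3(a) give
$$
y^2=\lambda\Big(\langle w,H_{ij}^*u\rangle-\langle E_{ji}w,v\rangle+\tfrac\gamma2\|w\|^2\Big)\le1+\varepsilon y+\tfrac{\varepsilon^2}4 ,
$$
so $y\le1+\varepsilon$. The second identity gives $\|Q_iu\|\le\varepsilon y+\varepsilon^2\le2\varepsilon$. Finally,
$$
\|\tilde B_{ij}^{-1/2}H_{ij}^*u\|\le\|\tilde B_{ij}^{1/2}w\|+\sqrt{2\gamma}\,\|v\|\le(y+\varepsilon)/\sqrt\lambda .\qquad∎
$$

### B.3 Intertwining Identities

Let $\Pi_i$ be the orthogonal projection of $\mathcal H_i$ onto $\mathcal U_i^\circ$ for all $i$, or onto $\mathcal U_i^+$ for all $i$. In either case $T_{ij}$ maps the range of $\Pi_j$ into that of $\Pi_i$, and its adjoint does the reverse. Hence $\Pi_iT_{ij}=T_{ij}\Pi_j$. Define
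$$
K_{ij}=H_{ij}^*\Pi_iH_{ij},\qquad X_{ij}=Q_i\Pi_iH_{ij},
$$
$$
\Delta_{ij}=K_{ji}-K_{ij},\qquad Z_{ij}=X_{ij}^*E_{ij}-E_{ji}^*X_{ji}.
$$
The operator $X_{ij}H_{ij}^*=Q_i\Pi_iP_i$ does not depend on $j$, so neither does $\|X_{ij}\|_F$.

**Lemma 5.** *We have*
$$
Z_{ij}=B_{ij}K_{ji}-K_{ij}B_{ij}. \tag{3}
$$
*At a maximizer of $J_*$,*
$$
\sum_j\big(X_{ij}B_{ij}-E_{ij}\Delta_{ij}-G_{ij}X_{ji}\big)H_{ij}^*=0. \tag{4}
$$
*At a maximizer of $J_F$,*
$$
\sum_j\big(X_{ij}B_{ij}^2-E_{ij}Z_{ij}^\top-G_{ij}X_{ji}B_{ij}\big)H_{ij}^*=0. \tag{5}
$$

*Proof.* By (2), the identity $\Pi_iT_{ij}H_{ji}=T_{ij}\Pi_jH_{ji}$ reads
$$
\Pi_i(H_{ij}B_{ij}+E_{ij})=T_{ij}(H_{ji}K_{ji}+X_{ji}).
$$
Applying $H_{ij}^*$ gives (3). Applying $Q_i$ gives
$$
X_{ij}B_{ij}+Q_i\Pi_iE_{ij}=E_{ij}K_{ji}+G_{ij}X_{ji}. \tag{6}
$$

For (4), multiply (6) on the right by $H_{ij}^*$, substitute $K_{ji}=K_{ij}+\Delta_{ij}$, and sum over $j$. Since $K_{ij}H_{ij}^*=H_{ij}^*\Pi_iP_i$, stationarity removes both $\sum_jQ_i\Pi_iE_{ij}H_{ij}^*$ and $\sum_jE_{ij}K_{ij}H_{ij}^*$.

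For (5), multiply by $B_{ij}H_{ij}^*$ instead, and substitute $K_{ji}B_{ij}=B_{ij}K_{ij}+Z_{ij}^\top$. The stationarity condition in Lemma 3(b) removes the corresponding two sums. ∎

## C Proof of Theorem 5.1

Every unit vector $u\in\mathcal U_{i|j}$ equals $R_{ij}v$ for some $v$ with $\|v\|\le1/t_{ij,r_{ij}}$. Lemma 4 with $\lambda=t_{ij,r_{ij}}$ gives $\|Q_iu\|^2\le8\gamma/\lambda$ when $\varepsilon\le\frac12$. Otherwise this bound exceeds $1$ and is trivial.

For the rate, take $\eta=0$ and $\sigma=t^k$ with $k=\lfloor(d/(N-1))^{1/r}\rfloor$. Then $d\ge m(\sigma)$ by (1). By finite dimensionality, every unit vector of $\mathcal U_i^+$ is a sum of vectors in the $\mathcal U_{i|j}$ whose norms total at most $C$. Thus $e_i(\mathcal U_i^+)\le Ct^{k/2}$. ∎

## D Proof of Theorem 5.2

Let $\Pi_i$ project onto $\mathcal U_i^\circ$ in part 1 and onto $\mathcal U_i^+$ in part 2. Put
$$
\chi=\max_i\|Q_i\Pi_iP_i\|_F .
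$$
It suffices to prove that $\chi=0$ and that $\|Q_i\Pi_i\|<1$ for all $i$. Indeed, $\chi=0$ means that $\Pi_i$ commutes with $P_i$. Then $Q_i\Pi_i$ is a projection of norm less than one, and hence is zero.

Let $\bar K_{ij}$ be the projection onto the range of $K_{ij}$. The nonzero eigenvalues of $K_{ij}$ are those of $\Pi_iP_i\Pi_i$, and $\ker K_{ij}\subset\ker X_{ij}$. Therefore
$$
K_{ij}\succeq(1-\|Q_i\Pi_i\|^2)\bar K_{ij},\qquad X_{ij}\bar K_{ij}=X_{ij}. \tag{7}
$$

### D.1 The Nuclear-Norm Objective

**Step 1: Correlation on the core.** Apply Lemma 3(a) with $\eta=0$ and $\gamma=\mu/32$. Every unit vector in $\mathcal U_i^\circ$ has a preimage of norm at most $1/\mu$ under *every* $T_{ij}$. Lemma 4, with $\lambda=\mu$ and $\varepsilon=\frac14$, gives
$$
\|Q_i\Pi_i\|\le\tfrac12,\qquad K_{ij}\preceq\tfrac9{4\mu}\tilde B_{ij}.
$$
Using (7) and $\tilde B_{ij}=\tilde B_{ji}$, we obtain
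$$
\tilde B_{ij}\succeq\tfrac\mu3\bar K_{ij},\qquad\tilde B_{ij}\succeq\tfrac\mu3\bar K_{ji}. \tag{8}
$$

**Step 2: The mismatch between two views.** Fix a pair, and write $\Delta=\Delta_{ij}$ and $\omega=\|\tilde B_{ij}^{1/2}\Delta\|_F$. The matrix $\Delta$ is symmetric, and $(I-\bar K_{ij})\Delta(I-\bar K_{ji})=0$. By (8),
$$
\|\Delta\|_F^2\le\|\bar K_{ij}\Delta\|_F^2+\|\bar K_{ji}\Delta\|_F^2\le6\omega^2/\mu .
$$
Hence
$$
\operatorname{tr}(\Delta B_{ij}\Delta)=\omega^2-\tfrac\gamma2\|\Delta\|_F^2\ge\tfrac{29}{32}\omega^2 .
$$
On the other hand, (3) and Lemma 3(a) give
$$
\operatorname{tr}(\Delta B_{ij}\Delta)=\operatorname{tr}(\Delta Z_{ij})
=\langle X_{ij},E_{ij}\Delta\rangle-\langle X_{ji},E_{ji}\Delta\rangle\le2\chi\sqrt{2\gamma}\,\omega .
$$
Combining these bounds,
$$
\|E_{ij}\Delta_{ij}\|_F\le\sqrt{2\gamma}\,\omega\le\tfrac{128}{29}\gamma\chi\le5\gamma\chi. \tag{9}
$$

**Step 3: Exactness.** Choose $i$ attaining the maximum in $\chi$, so that $\|X_{ij}\|_F=\chi$ for all $j$. The inner product of (4) with $Q_i\Pi_iP_i=X_{ij}H_{ij}^*$ is
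$$
0=\sum_j\Big(\langle X_{ij},X_{ij}B_{ij}\rangle-\langle X_{ij},E_{ij}\Delta_{ij}\rangle-\langle X_{ij},G_{ij}X_{ji}\rangle\Big).
$$
By (7) and (8), the first term is at least $(\mu/3-\gamma/2)\chi^2$. By (9) and Lemma 3(a), the other two have absolute values at most $5\gamma\chi^2$ and $2\gamma\chi^2$. Each summand is thus at least $(\frac13-\frac{15}{64})\mu\chi^2$. This forces $\chi=0$. ∎

### D.2 The Squared Objective

Apply Lemma 3(b) with $\rho=\nu/4$. Write $\operatorname{avg}_j$ for the average over $j\ne i$. By the definition of $\nu$,
$$
\operatorname{avg}_jT_{ij}T_{ji}\succeq\nu^2\Pi_i. \tag{10}
$$

**Step 1: Approximate containment.** By (2), $\|Q_iT_{ij}\|^2\le\|E_{ij}\|^2+\|G_{ij}\|^2\le3\rho^2$. With (10), this gives $\|Q_i\Pi_i\|^2\le3\rho^2/\nu^2<1$.

**Step 2: A lower bound.** Choose $i$ attaining the maximum in $\chi$, and put $X=Q_i\Pi_iP_i$. By (2),
$$
\|XT_{ij}\|_F^2=\|X_{ij}B_{ij}\|_F^2+\|X_{ij}E_{ji}^*\|_F^2\le\|X_{ij}B_{ij}\|_F^2+\rho^2\chi^2 .
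$$
By (7), $\|X\Pi_i\|_F^2=\operatorname{tr}(X_{ij}K_{ij}X_{ij}^*)\ge(1-3\rho^2/\nu^2)\chi^2$. Together with (10), these bounds yield
$$
\operatorname{avg}_j\|X_{ij}B_{ij}\|_F^2\ge(\nu^2-4\rho^2)\chi^2=12\rho^2\chi^2 .
$$

**Step 3: An upper bound.** Take the inner product of (5) with $X$, and use $\|Z_{ij}\|_F\le2\rho\chi$:
$$
\begin{aligned}
\operatorname{avg}_j\|X_{ij}B_{ij}\|_F^2
&\le\operatorname{avg}_j\big(2\rho^2\chi^2+\sqrt2\rho\chi\|X_{ij}B_{ij}\|_F\big)\\
&\le3\rho^2\chi^2+\tfrac12\operatorname{avg}_j\|X_{ij}B_{ij}\|_F^2 .
\end{aligned}
$$
The average is therefore at most $6\rho^2\chi^2$. Comparison with Step 2 gives $\chi=0$. ∎

## E Proof of Corollary 1

Suppose inductively that $f_1,\dots,f_k$ are the first $k$ left singular vectors in some singular value decomposition of $R_{ij}$. A feasible $f$ is orthogonal to all modes $\Psi_{\mathbf n}^{i|j}$ with $\mathbf n$ supported on the first $k$ indices. The quantity being maximized is $\|P_jT_{ji}f\|$.

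If $k=r_{ij}$, then $T_{ji}f=0$ and the procedure stops.

If $k<r_{ij}$, every remaining mode has correlation at most $t_{ij,k+1}$, and equality is possible only for linear modes. The next singular vector is feasible and attains this value, because $\mathcal U_{i|j}\subset\mathcal V_i$ and $\mathcal U_{j|i}\subset\mathcal V_j$. Every maximizer is therefore a unit left singular vector of $R_{ij}$ with singular value $t_{ij,k+1}$, orthogonal to $f_1,\dots,f_k$. This continues the induction. ∎

## F Proof of Theorem 5.3

### F.1 Sufficiency of the Constant 2

**Step 1: A simultaneous exchange.** Let $\Pi_i$ project onto the core, whose dimension we denote by $k$. Choose a $(d-k)$-dimensional subspace $\mathcal F_i\subset\mathcal V_i\cap\ker\Pi_i$, and put $\mathcal V_i'=\mathcal U_i^\circ\oplus\mathcal F_i$. We compare $(\mathcal V_i)$ and $(\mathcal V_i')$ pair by pair.

Let $F_i$ be an isometry from $\mathbb R^{d-k}$ onto $\mathcal F_i$. Write an isometry from $\mathbb R^k$ onto $\mathcal V_i\ominus\mathcal F_i$ as $C_i+D_i$, where $C_i$ is its component in the core and $D_i$ is its component orthogonal to the core. Then
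$$
C_i^*C_i+D_i^*D_i=I_k,\qquad F_i^*D_i=0 .
$$

**Step 2: Expanding one term.** Fix a pair and write $T_{ij}=R+S$ with $R=\Pi_iT_{ij}\Pi_j$. Then $S=(I-\Pi_i)T_{ij}(I-\Pi_j)$, and $\|S\|=\beta_{ij}$ by Lemma 1. Let $O$ be an orthogonal matrix attaining the nuclear norm of $[C_i+D_i,\,F_i]^*\,T_{ij}\,[C_j+D_j,\,F_j]$, partitioned conformally. Then
$$
\begin{aligned}
J_{ij}(\mathcal V_i,\mathcal V_j)={}&\langle C_iO_{11}C_j^*,R\rangle+\langle O_{22},F_i^*SF_j\rangle\\
&+\langle D_i(O_{11}D_j^*+O_{12}F_j^*),S\rangle+\langle F_iO_{21}D_j^*,S\rangle .
\end{aligned} \tag{11}
$$
Put $\delta=k-\|C_iO_{11}C_j^*\|_*\ge0$. By von Neumann's inequality, the first term is at most $\|R\|_*-\mu_{ij}\delta$. The second is at most $\|F_i^*SF_j\|_*$.

**Step 3: The cross terms.** We have $2\|C_iO_{11}C_j^*\|_*\le\|C_i\|_F^2+\|O_{11}C_j^*\|_F^2$ and $\|O_{11}\|_F^2+\|O_{12}\|_F^2=k$. It follows that
$$
2\delta\ge\|D_i\|_F^2+\|O_{11}D_j^*\|_F^2+\|O_{12}\|_F^2
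=\|D_i\|_F^2+\|O_{11}D_j^*+O_{12}F_j^*\|_F^2 .
$$
Symmetrically, $2\delta\ge\|D_j\|_F^2+\|O_{21}\|_F^2$. Each of the two operators paired with $S$ in the second line of (11) therefore has nuclear norm at most $\delta$.

Since $J_{ij}(\mathcal V_i',\mathcal V_j')=\|R\|_*+\|F_i^*SF_j\|_*$, we conclude that
$$
J_{ij}(\mathcal V_i',\mathcal V_j')-J_{ij}(\mathcal V_i,\mathcal V_j)\ge(\mu_{ij}-2\beta_{ij})\,\delta .
$$
At a maximizer, summing over pairs forces $\delta=0$ for every pair. Then $D_i=0$, so $\mathcal V_i=\mathcal V_i'$. ∎

### F.2 Necessity of the Constant 2

Fix $\kappa'\in(\kappa,2)$ and put $\zeta=(2-\kappa')/4$. Choose $p\ge3$ so that $n=p(p+1)/2$ satisfies $4/\sqrt{n-1}\le\zeta$.

**Step 1: Incompatible rotations.** The group $O(p)$ acts orthogonally on the $n$-dimensional space of symmetric matrices by $\pi(O)M=OMO^\top$. For subspaces $\mathcal Y,\mathcal Y'$ of codimension two, put
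$$
\varphi(O;\mathcal Y,\mathcal Y')=\|P_{\mathcal Y}\pi(O)P_{\mathcal Y'}\|_* .
$$
By the CS decomposition (Bhatia, 1997), the singular values of an $(n-2)\times(n-2)$ block of an $n\times n$ orthogonal matrix are $n-4$ ones and the two singular values of the complementary block. Hence
$$
\varphi=n-4+\|P_{\mathcal Y^\perp}\pi(O)P_{\mathcal Y'^\perp}\|_*\in[n-4,\,n-2].
$$

Write $\pi(O)$ as the sum of the projection onto scalar matrices and the action $\pi_0(O)$ on traceless matrices. The projection contributes at most $1$ to the last nuclear norm. The action on traceless matrices is irreducible of dimension $n-1$. For Haar-distributed $O$ and unit vectors $y,y'$, Schur's lemma therefore gives
$$
\mathbb E\langle y,\pi_0(O)y'\rangle^2\le\frac1{n-1}.
$$
The nuclear norm of a $2\times2$ matrix is at most the sum of its four absolute entries, so $\mathbb E\varphi\le n-3+\zeta$.

Take a finite net $\mathcal N$ of codimension-two subspaces, so fine that moving both subspaces to the net changes $\varphi$ by at most $\zeta$, uniformly in $O$. Draw independent Haar matrices $O_{ij}$ for $i<j$. For a fixed element of $\mathcal N^N$, Hoeffding's inequality bounds the probability that the average of $\varphi$ over pairs exceeds $n-3+2\zeta$ by $\exp(-\binom N2\zeta^2/2)$.

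For large $N$, this probability is less than $|\mathcal N|^{-N}$. Hence some choice of the $O_{ij}$ satisfies
$$
\operatorname{avg}_{i<j}\varphi(O_{ij};\mathcal Y_i,\mathcal Y_j)\le n-3+3\zeta
\qquad\text{for all }\mathcal Y_1,\dots,\mathcal Y_N. \tag{12}
$$

**Step 2: The model.** Let $0<t<\min\{1/(2N),\,\zeta/(2n)\}$. Use Lemma 2(b) to realize
$$
R_{ij}=\operatorname{diag}(tO_{ij},\ \kappa't^2)\qquad(i<j).
$$
This model is balanced, with $r=p+1$ and $t_{ij,r}=\kappa't_{ij,1}^2$.

Let $\mathbf y_i$ consist of the first $p$ coordinates of $\mathbf z_i$. Identify a symmetric matrix $M$ isometrically with the function $(\mathbf y_i^\top M\mathbf y_i-\operatorname{tr}M)/\sqrt2$. On these quadratics $T_{ij}$ acts as $t^2\pi(O_{ij})$. On the orthogonal complement of these quadratics and the linear functions, its norm is at most $2t^3$.

**Step 3: Comparison.** Let $d=p+n-1$. The coordinates of $\mathbf y_i$ together with the traceless quadratics give the value $pt+(n-1)t^2$ in every pair.

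Now suppose that every $\mathcal V_i$ contains $\mathcal U_i^{\rm mv}=\mathbb R^{p+1}$. The orthogonal complement of $\mathbb R^{p+1}$ in $\mathcal V_i$ has dimension $n-2$, so its projection onto the quadratics lies in some codimension-two subspace $\mathcal Y_i$. By (12), the average pairwise value is at most
$$
pt+\kappa't^2+(n-3+3\zeta)t^2+2nt^3=pt+(n-1-\zeta+2nt)t^2 .
$$
This is less than $pt+(n-1)t^2$, so $(\mathcal V_i)$ is not a maximizer. ∎

## G Proof of Theorem 5.4

### G.1 Part 1

Choose a unit vector $u\in\mathcal U_i^+\ominus\mathcal U_{i|j}$, so that $T_{ji}u=0$. We bound $\theta=\|Q_iu\|$ from below. Put $\lambda=t_{ij,q}$.

**Step 1: Reductions.** Let $\mathcal H_j^+$ be the space of centered square-integrable functions of the coordinates in $\mathcal U_j^+$. Every $T_{kj}$ vanishes on its orthogonal complement. Replace $\mathcal V_j$ by a $d$-dimensional subspace of $\mathcal H_j^+$ that contains the projection of $\mathcal V_j$. This gives another maximizer with the same $\mathcal V_i$, so we may assume $\mathcal V_j\subset\mathcal H_j^+$.

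Choose a unit vector $f\in\mathcal V_i$ at distance $\theta$ from the line $\mathbb Ru$. Then $\|T_{ji}f\|\le\theta$. Put $\mathcal V_i'=\mathcal V_i\ominus\mathbb Rf$. By counting dimensions, some unit vector $v\in\mathcal V_j$ has $T_{ij}v\perp\mathcal V_i'$. Put $\mathcal V_j'=\mathcal V_j\ominus\mathbb Rv$. Deleting the row of $f$, and then the zero column of $v$, gives
$$
J_{ij}(\mathcal V_i,\mathcal V_j)\le J_{ij}(\mathcal V_i',\mathcal V_j')+\theta. \tag{13}
$$

**Step 2: Tilting one feature.** Let $y\in\mathcal H_j$ be a unit vector orthogonal to $\mathcal V_j'$, and put $a=\|Q_iT_{ij}y\|$. Put $b=0$ if $y=v$, and $b=\sum_{k\ne i,j}\|T_{kj}v\|$ otherwise. We claim that
$$
a^2\le4N(\theta+b). \tag{14}
$$
Assume $a>0$, and put $g=Q_iT_{ij}y/a$. Replace $v$ by $y$, and replace $f$ by $f\cos\alpha\pm g\sin\alpha$ with $\alpha\in[0,\pi/2]$. Average the objective over the two signs.

- By pinching and (13), the pair $(i,j)$ gains at least $a\sin\alpha-\theta$.
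- By convexity of the nuclear norm, each pair $(i,k)$ with $k\ne j$ loses at most $1-\cos\alpha\le\sin^2\alpha$.
- The pairs $(j,k)$ with $k\ne i$ lose at most $b$ in total.

Optimality gives $a\sin\alpha-N\sin^2\alpha\le\theta+b$. Taking $\sin\alpha=a/(2N)$ proves (14).

**Step 3: The feature $v$ is weakly correlated with every view.** Taking $y=v$ in (14) gives
$$
\|T_{ij}v\|^2=\|Q_iT_{ij}v\|^2+\langle f,T_{ij}v\rangle^2\le4N\theta+\theta^2\le5N\theta .
$$
Since $\mathcal U_{j|i}=\mathcal U_j^+$, the modes $\Psi^{j|i}_{\mathbf n}$ with $\mathbf n\ne0$ form an orthonormal basis of $\mathcal H_j^+$. Let $w_\ell$ be the squared norm of the degree-$\ell$ part of $v$, and write $\lambda=t^p$ with $p\ge1$. By Lemma 1 and Jensen's inequality, for every $k\neq j$,
$$
\|T_{ij}v\|^2\ge\sum_\ell w_\ell\lambda^{2\ell}\ge\Big(\sum_\ell w_\ell t^{2\ell}\Big)^p\ge\|T_{kj}v\|^{2p}.
$$
Thus $b\le N(5N\theta)^{1/(2p)}$ for every choice of $y$.

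**Step 4: An unused mode.** Let $L=\lceil q(2d+1)^{1/q}\rceil$. There are $\binom{q+L}q-1\ge2d$ nonconstant modes $\Psi^{j|i}_{\mathbf n}$ of degree at most $L$. The requirements $y\perp\mathcal V_j'$ and $T_{ij}y\perp\mathcal V_i$ are $2d-1$ linear conditions, so the span of these modes contains a unit vector $y$ satisfying both.

For this $y$ we have $a\ge\lambda^L$. By (14),
$$
\lambda^{2L}\le4N\big(\theta+N(5N\theta)^{1/(2p)}\big)\le C\theta^{1/(2p)} .
$$
Hence $\theta\ge\exp(-Cd^{1/q})$. ∎

### G.2 Part 2

Let $\Pi_i$ project onto $\mathcal U_i^+$, and now put $\theta=\max_i\|Q_i\Pi_i\|$. Choose $\sigma$ as in Section C. By Theorem 5.1 and Lemma 3(a), the quantities $\theta$, $\|E_{ij}\|$ and $\|G_{ij}\|$ tend to zero as $d\to\infty$. Also $\|X_{ij}\|\le\theta$. All asymptotic estimates below are in norm and are uniform over maximizers. The indices $i,j$ are again arbitrary.

**Step 1: One singular pair.** Let $R_{ij}v=\lambda u$ and $R_{ji}u=\lambda v$, where $u,v$ are unit vectors and $\lambda>0$. Put $w=H_{ij}^*u$ and $w'=H_{ji}^*v$. Since $\|Q_iu\|,\|Q_jv\|\le\theta$, (2) gives
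$$
\lambda w=B_{ij}w'+O(\theta),\qquad\lambda w'=B_{ij}w+O(\theta).
$$
Subtracting, we get $(B_{ij}+\lambda I)(w-w')=O(\theta)$. As $B_{ij}\succeq0$, it follows that
$$
w-w'=O(\theta),\qquad B_{ij}w=\lambda w+O(\theta).
$$
Next, $K_{ij}w=w+O(\theta)$ and $K_{ji}w'=w'+O(\theta)$, so $\Delta_{ij}w=O(\theta)$. Finally,
$$
X_{ij}w=Q_iu-Q_i\Pi_iQ_iu=Q_iu+O(\theta^2).
$$
Combining these estimates,
$$
\big(X_{ij}B_{ij}-E_{ij}\Delta_{ij}-G_{ij}X_{ji}\big)H_{ij}^*u=Q_i(R_{ij}R_{ij}^\top)^{1/2}u+o(\theta). \tag{15}
$$
By linearity, (15) holds for every unit vector $u\in\mathcal U_{i|j}$.

**Step 2: The error reaches the jointly correlated subspace.** For a unit vector $u\in\mathcal U_i^{\rm mv}$, (15) holds for all $j$. Summing over $j$ and using (4) gives $\|Q_i\Lambda_iu\|=o(\theta)$.

By hypothesis, every unit vector of $\mathcal U_i^+$ has the form $u+\Lambda_iu'$ with $u,u'\in\mathcal U_i^{\rm mv}$ of norm at most $C$. Hence
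$$
\theta\le C\max_ie_i(\mathcal U_i^{\rm mv})+o(\theta).
$$
For large $d$, this gives $\max_ie_i(\mathcal U_i^{\rm mv})\ge\theta/(2C)$. Part 1 completes the proof. ∎

### G.3 Part 3

Take $d_1=r+1$ and $d_2=\dots=d_N=r$. Since $2N-2\le r+1$, we can choose orthonormal vectors $a_2,\dots,a_N,b_2,\dots,b_N$ in $\mathbb R^{r+1}$. With $a_{N+1}=a_2$, put
$$
M_j=I-a_ja_j^\top+(a_{j+1}+b_j)(a_{j+1}+b_j)^\top\qquad(2\le j\le N).
$$
Because $N\ge3$, we have $a_{j+1}\perp a_j$. Thus $M_j$ has kernel $\mathbb Ra_j$, and its other eigenvalues lie in $\{1,3\}$.

Let $Y_j$ be an isometry from $\mathbb R^r$ onto $a_j^\perp$, and let $0<\tau<\min\{1/(6N),\,1/(9\kappa)\}$. Use Lemma 2(b) to realize
$$
R_{1j}=\tau M_jY_j,\qquad R_{jk}=\tau I_r\qquad(j,k\ge2,\ j\ne k).
$$
Every pair has rank $r$ and nonzero singular values in $[\tau,3\tau]$. Hence $t_{ij,r}>\kappa t_{ij,1}^2$.

For $j\ge2$ we have $\mathcal U_j^{\rm mv}=\mathcal U_j^+=\mathbb R^r$. For the first view,
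$$
\mathcal U_{1|j}=a_j^\perp,\qquad\mathcal U_1^+=\mathbb R^{r+1},\qquad\mathcal U_1^{\rm mv}=\{a_2,\dots,a_N\}^\perp .
$$
Moreover, $b_j\in\mathcal U_1^{\rm mv}$ and
$$
\Lambda_1b_j=\tau\sum_{k\ge2}M_kb_j=\tau(Nb_j+a_{j+1}).
$$
So $\mathcal U_1^{\rm mv}+\Lambda_1\mathcal U_1^{\rm mv}=\mathcal U_1^+$, and the hypotheses of parts 1 and 2 hold with $(i,j)=(1,2)$ and $q=r$.

These properties persist under small perturbations of the mixing matrices. Indeed, the ranks are maximal, the $N-1$ lines $\ker R_{j1}$ remain independent, and $\mathcal U_1^{\rm mv}$ and $\Lambda_1$ vary continuously. On the resulting open set, part 2 gives the lower bound and Theorem 5.1 gives the upper bound. ∎

## H Proof of Corollary 2

Outside a proper algebraic set, the product of an $a\times d_c$ matrix and a $d_c\times b$ matrix has rank $\min(a,d_c,b)$. So, for almost all mixing matrices,
$$
r_{ij}=\min(n_i,n_j),\qquad
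\dim\mathcal U_i^+=\operatorname{rank}\big(A_i[A_k^\top]_{k\ne i}\big)=\min\Big(n_i,\ \sum_{k\ne i}d_k\Big).
$$
If the $n_i$ are all equal, the model is balanced and Theorem 5.2(1) applies.

Otherwise, choose $i,j$ with $n_j<n_i$. Then $\dim\mathcal U_j^+=n_j=r_{ij}$. Since $N\ge3$, we also have $\dim\mathcal U_i^+\ge n_j+1>r_{ij}$. Theorem 5.4(1) now applies. ∎
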